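# A short proof of the suboptimality estimate for ensemble tracking feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Riccati tracking feedback, trained on a finite ensemble of parameters, is applied to a linear system whose true parameter is unknown. Guth, Kunisch, and Rodrigues bounded the resulting change of cost by the distance between the system operators, for regular data and for operators that come from coercive forms and share one domain with their adjoints. A short proof is given, under the same assumptions and with the same constant. It switches off the model error at an intermediate time and never differentiates the Riccati operator. The bound holds for the absolute value of the change; the sign asserted in the original statement is shown to be false. A projection argument then gives the comparison with the optimal cost for the true parameter. The estimates for states and inputs are also recovered, with one constant corrected.

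## 1. Introduction

We consider the task of keeping the state of
$$
\dot y=\mathcal A_\sigma y+Bu,\qquad y(0)=y_\circ, \tag{1.1}
$$
close to a target $g$ during a time interval $[0,T]$. The state and the input take values in Hilbert spaces $H$ and $U$, the operator $\mathcal A_\sigma$ generates a semigroup, and $B$ is bounded. The parameter $\sigma\in\mathfrak S$ is unknown.

Guth, Kunisch, and Rodrigues [8] choose training parameters $\Sigma=(\sigma_i)_{i=1}^N$ and compute the optimal feedback for the $N$ corresponding systems, driven by one common input. They then supply this feedback with $N$ copies of the true state. Their main estimate [8, Thm. 3.4] says that the resulting cost differs from the optimal ensemble cost by at most
$$
\mathfrak C_{\rm subopt}\max_{1\le i\le N}\|\mathcal A_{\sigma_i}-\mathcal A_\sigma\|_{\mathcal L(\mathcal D_{\mathcal A},H)},
$$
with an explicit constant. It is assumed there that the operators come from coercive forms on a space $V\subset H$, that they and their adjoints have a common domain $\mathcal D_{\mathcal A}$, and that the data are regular; see Assumption 3.1 and Theorem 3.4 below. From this they obtain a comparison with the best cost attainable when $\sigma$ is known [8, Cor. 3.5].

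The proof in [8] differentiates the quadratic and the linear part of the value function along the true trajectory. It inserts the Riccati equation and the equation for the affine term, justifies this by regularity of both the state and the affine term, and collects the resulting terms. The comparison of optimal costs needs, in addition, two optimality systems and a duality estimate.

We avoid these computations. The true closed loop is the ensemble closed loop with an additional forcing $\mathbf r$. If $\mathbf r$ is switched off at time $s$, the rest of the trajectory is optimal, so its cost is already known. Moving $s$ from $0$ to $T$ gives the cost difference exactly. The two optimal costs are compared by one orthogonality relation, without adjoint states.

Two assertions of [8] cannot be kept, because they are false.

- The lower bounds "$0\le$" in [8, Cor. 3.3 and Thm. 3.4] fail (Remark 3.7). We prove the theorem for the absolute value of the cost difference, with the original constant. We prove [8, Cor. 3.5] in full.
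- The constant in the pointwise input estimate [8, Cor. 4.4], which is carried into [8, Cor. 4.5], lacks a factor when the terminal weight has norm greater than one (Remark 4.5). This does not affect the cost estimates.

### 1.1. Related literature

The feedback and the form of all estimates below are due to [8], which builds on the stabilization strategy of [7]. We refer throughout to the arXiv version of [8] of February 2024. A different feedback, obtained by averaging Riccati feedbacks over the parameter, is analyzed in [6].

Passing from a perturbed flow to the nominal one at an intermediate time is the idea behind the Alekseev–Gröbner formula [1, 5]; see [9] for Banach spaces. Its discrete counterpart is a standard way to prove the simulation lemma of reinforcement learning [10]. Exact formulas for cost increments in semilinear evolution equations are studied in [3].

For smooth finite-dimensional problems, an identity like that of Lemma 3.3 follows by integrating the Hamilton–Jacobi–Bellman equation along the perturbed trajectory; see, for example, [11, Eq. (3.3)]. The calculation in [8] is of this type. We claim neither the form of the identity nor the switching idea as new. Our contribution is to carry out the switching in the Hilbert space whose squared norm is the cost. There it requires only the linear variation-of-constants formula, and it applies directly to mild solutions.

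### 1.2. Contents and notation

Section 2 recalls the feedback and the textbook results that we use. Section 3 treats the costs. The proof of the main result, Theorem 3.4, is in Section 3.2 and is independent of Section 3.1. Section 4 treats states and inputs and is not needed for Section 3.

All Hilbert spaces are real and separable. We write $\mathcal X_T:=L^2(0,T;\mathcal X)$ and $W_T(\mathcal X,\mathcal Y):=\{z\in\mathcal X_T\mid \dot z\in\mathcal Y_T\}$. Product spaces carry the Euclidean product norm, and $\mathcal L(\mathcal X,\mathcal Y)$ is the space of bounded linear operators.

## 2. The ensemble feedback for tracking

Fix $B\in\mathcal L(U,H)$, weights $Q\in\mathcal L(H,Y)$ and $P\in\mathcal L(H,Z)$, an ensemble $\Sigma=(\sigma_i)_{i=1}^N$ in $\mathfrak S$, and a parameter $\sigma\in\mathfrak S$, which need not belong to $\Sigma$. For each $\varsigma\in\Sigma\cup\{\sigma\}$, let $\mathcal A_\varsigma$ generate a $\mathcal C_0$-semigroup on $H$, and let $g\in W_T(\mathcal D(\mathcal A_\varsigma),H)$. We work with the tracking error $x=y-g$, whose initial value is $x_\circ:=y_\circ-g(0)$.

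### 2.1. Extended system

Let $\mathcal Ez:=(z,\dots,z)\in H^N$, and let $Q_{\rm e},P_{\rm e}$ denote the componentwise actions of $Q,P$ on $H^N$. Put
$$
\mathbf A_\Sigma:=\operatorname{diag}(\mathcal A_{\sigma_1},\dots,\mathcal A_{\sigma_N}),\qquad
\mathbf A_\sigma:=\operatorname{diag}(\mathcal A_\sigma,\dots,\mathcal A_\sigma),\qquad
\delta\mathbf A:=\mathbf A_\Sigma-\mathbf A_\sigma,
$$
as well as $\mathbf B:=\mathcal EB$ and $\mathbf f:=\mathbf A_\Sigma\mathcal Eg-\mathcal E\dot g$.

The cost is a squared norm in the Hilbert space $\mathcal H:=Y_T^N\times U_T\times Z^N$, whose norm and scalar product are denoted by $|\cdot|$ and $(\cdot,\cdot)$. For piecewise continuous $\mathbf z\colon[0,T]\to H^N$ and $v\in U_T$, set
$$
\Lambda(\mathbf z,v):=\bigl(N^{-1/2}Q_{\rm e}\mathbf z,\ v,\ N^{-1/2}P_{\rm e}\mathbf z(T)\bigr),\qquad
\mathcal J(\mathbf z,v):=\tfrac12|\Lambda(\mathbf z,v)|^2 .
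$$
The extended problem is
$$
\text{minimize }\mathcal J(\mathbf z,v)\quad\text{subject to}\quad
\dot{\mathbf z}=\mathbf A_\Sigma\mathbf z+\mathbf Bv+\mathbf f,\quad \mathbf z(0)=\mathcal Ex_\circ . \tag{2.1}
$$

### 2.2. Optimal input for the extended system

Let $\mathbf\Pi_\Sigma$ be the strongly continuous, self-adjoint, nonnegative mild solution of
$$
\dot{\mathbf\Pi}_\Sigma=\mathbf\Pi_\Sigma\mathbf A_\Sigma+\mathbf A_\Sigma^*\mathbf\Pi_\Sigma-\mathbf\Pi_\Sigma\mathbf B\mathbf B^*\mathbf\Pi_\Sigma+\tfrac1NQ_{\rm e}^*Q_{\rm e},\qquad
\mathbf\Pi_\Sigma(0)=\tfrac1NP_{\rm e}^*P_{\rm e},
$$
and write $\mathbf\Pi(t):=\mathbf\Pi_\Sigma(T-t)$. Let $\mathbf h$ be the mild solution of
$$
-\dot{\mathbf h}=(\mathbf A_\Sigma^*-\mathbf\Pi\mathbf B\mathbf B^*)\mathbf h+\mathbf\Pi\mathbf f,\qquad\mathbf h(T)=0 .
$$
Define $\mathbf K(t,\xi):=-\mathbf B^*(\mathbf\Pi(t)\xi+\mathbf h(t))$, and consider the closed loop
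$$
\dot{\mathbf z}=\mathbf A_\Sigma\mathbf z+\mathbf B\mathbf K(t,\mathbf z)+\mathbf f. \tag{2.2}
$$
The next theorem is [2, Part IV, Ch. 1, Thms. 2.1 and 7.1], applied on the interval $[s,T]$. It is also the starting point of [8].

**Theorem 2.1.** *The functions $\mathbf\Pi$ and $\mathbf h$ exist and are unique. Let $s\in[0,T)$ and $\xi\in H^N$. The mild solution of (2.2) with $\mathbf z(s)=\xi$, together with $v=\mathbf K(\cdot,\mathbf z)$, is the unique minimizer of the extended problem posed on $[s,T]$ with initial state $\xi$. Its cost is*
$$
\mathcal V(s,\xi)=\tfrac12\langle\mathbf\Pi(s)\xi,\xi\rangle+\langle\mathbf h(s),\xi\rangle+\int_s^T\Bigl(\langle\mathbf h,\mathbf f\rangle-\tfrac12\|\mathbf B^*\mathbf h\|^2\Bigr)\mathrm dt. \tag{2.3}
$$

We denote the minimizer of (2.1) by $(\mathbf x_\Sigma,u_\Sigma)$. The differential equations for $\mathbf\Pi$ and $\mathbf h$ will not be used in any of our proofs.

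Since $\mathbf B\mathbf B^*\mathbf\Pi(\cdot)$ is bounded and strongly continuous, $\mathbf A_\Sigma-\mathbf B\mathbf B^*\mathbf\Pi(t)$ has a strongly continuous, uniformly bounded evolution operator $\Phi(t,s)$, $0\le s\le t\le T$. Mild solutions of the corresponding forced equation are given by the variation-of-constants formula; see [2, Part II, Ch. 1, Sect. 3] and [4, Sect. 3.2].

### 2.3. The feedback on the true system

Let $x_{\Sigma,\sigma}$ be the mild solution of
$$
\dot x=\mathcal A_\sigma x+B\mathbf K(t,\mathcal Ex)+\mathcal A_\sigma g-\dot g,\qquad x(0)=x_\circ, \tag{2.4}
$$
and put
$$
X:=\mathcal Ex_{\Sigma,\sigma},\qquad u_{\Sigma,\sigma}:=\mathbf K(\cdot,X),\qquad y_{\Sigma,\sigma}:=x_{\Sigma,\sigma}+g .
$$
If $\sigma$ were known, one would instead solve the problem
$$
\text{minimize }\mathcal J(\mathcal Ex,u)\quad\text{subject to}\quad \dot x=\mathcal A_\sigma x+Bu+\mathcal A_\sigma g-\dot g,\quad x(0)=x_\circ. \tag{2.5}
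$$
We denote its minimizer by $(x_\sigma,u_\sigma)$ and put $y_\sigma:=x_\sigma+g$.

## 3. Estimates for the costs

From now on we make the assumption of [8]. Let $V\subset H\subset V'$ be a Gelfand triple.

**Assumption 3.1.** *For $\varsigma\in\mathfrak S$, the operator $-\mathcal A_\varsigma$ is associated with a continuous bilinear form on $V$. There are $\rho\in\mathbb R$ and $\theta>0$ such that*
$$
\langle\mathcal A_\varsigma z,z\rangle_{V',V}\le\rho\|z\|_H^2-\theta\|z\|_V^2\qquad\text{for all }\varsigma\in\mathfrak S,\ z\in V. \tag{3.1}
$$
*Moreover, $\mathcal D(\mathcal A_\varsigma)=\mathcal D(\mathcal A_\varsigma^*)=:\mathcal D_{\mathcal A}$ does not depend on $\varsigma$.*

We equip $\mathcal D_{\mathcal A}$ with any one of the equivalent graph norms and set
$$
\varepsilon_V:=\|\delta\mathbf A\|_{\mathcal L(V^N,(V^N)')},\qquad
\varepsilon_{\mathcal D}:=\|\delta\mathbf A\|_{\mathcal L(\mathcal D_{\mathcal A}^N,H^N)} .
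$$
Two standard facts on the equation $\dot z=\mathcal A_\varsigma z+\varphi$ will be used [2, Part II].

- **(F1)** For $z(0)\in H$ and $\varphi\in V_T'$ there is a unique solution in $W_T(V,V')\hookrightarrow\mathcal C([0,T];H)$. It depends continuously on the data, and it is the mild solution if $\varphi\in H_T$.
- **(F2)** For $z(0)\in V$ and $\varphi\in H_T$ the solution belongs to $W_T(\mathcal D_{\mathcal A},H)$.

Write $\mathbf W:=W_T(V^N,(V^N)')$. By (F1), there is $C_W$ such that
$$
\|\mathbf z\|_{\mathbf W}\le C_W\|\dot{\mathbf z}-\mathbf A_\Sigma\mathbf z\|_{(V_T^N)'}\qquad\text{for }\mathbf z\in\mathbf W\text{ with }\mathbf z(0)=0. \tag{3.2}
$$
Let $C_V$, $C_H$, $C_1$ be the norms of the embeddings $V^N\subset H^N$, $H^N\subset(V^N)'$, and $\mathbf W\subset\mathcal C([0,T];H^N)$. As in [8], put $\mathfrak C_{\mathbf p}:=\max\{1,C_V\|Q\|,C_1\|P\|\}$.

### 3.1. The two optimal costs

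**Lemma 3.2.** *Under Assumption 3.1, for $x_\circ\in H$,*
$$
\mathcal J(\mathbf x_\Sigma,u_\Sigma)-\mathcal J(\mathcal Ex_\sigma,u_\sigma)\le\mathfrak C_{\rm opt}\,\varepsilon_V,
$$
*where $\mathfrak C_{\rm opt}:=C_W\mathfrak C_{\mathbf p}\|y_\sigma\|_{V_T}\,\mathcal J(\mathbf x_\Sigma+\mathcal Ex_\sigma,u_\Sigma+u_\sigma)^{1/2}$.*

*Proof.* Let $\eta$ solve $\dot\eta=\mathbf A_\Sigma\eta+\delta\mathbf A\,\mathcal Ey_\sigma$ with $\eta(0)=0$. Then $(\mathcal Ex_\sigma+\eta,u_\sigma)$ is admissible for (2.1). Put
$$
a:=\Lambda(\mathbf x_\Sigma,u_\Sigma),\qquad b:=\Lambda(\mathcal Ex_\sigma,u_\sigma),\qquad c:=\Lambda(\eta,0).
$$
The images under $\Lambda$ of the admissible pairs form an affine space. It contains $b+c$, and $a$ is its element of least norm. This and (3.2) give
$$
(a,a-b-c)=0,\qquad
|c|\le\sqrt{2/N}\,\mathfrak C_{\mathbf p}\|\eta\|_{\mathbf W}\le\sqrt2\,C_W\mathfrak C_{\mathbf p}\|y_\sigma\|_{V_T}\,\varepsilon_V. \tag{3.3}
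$$
If $a=0$, there is nothing to prove. Otherwise, with $n:=a/|a|$,
$$
|a|^2-|b|^2\le(n,a)^2-(n,b)^2=(n,c)\,(n,a+b)\le|c|\,|a+b| .
$$
Divide by $2$ and insert the bound for $|c|$. ∎

### 3.2. Cost of the ensemble feedback

The following lemma uses only the setting of Section 2.

**Lemma 3.3.** *Let $\mathbf r\in H_T^N$, and let $\mathbf z$ be the mild solution of*
$$
\dot{\mathbf z}=\mathbf A_\Sigma\mathbf z+\mathbf B\mathbf K(t,\mathbf z)+\mathbf f+\mathbf r,\qquad\mathbf z(0)=\mathcal Ex_\circ. \tag{3.4}
$$
*Then*
$$
\mathcal J(\mathbf z,\mathbf K(\cdot,\mathbf z))-\mathcal J(\mathbf x_\Sigma,u_\Sigma)=\int_0^T\langle\mathbf\Pi(s)\mathbf z(s)+\mathbf h(s),\mathbf r(s)\rangle\,\mathrm ds .
$$

*Proof.* Let $\mathbf z_s$ solve (3.4) with $\mathbf r$ replaced by zero after time $s$. Thus $\mathbf z_s$ equals $\mathbf z$ on $[0,s]$ and solves (2.2) on $[s,T]$. In particular, $\mathbf z_0=\mathbf x_\Sigma$ and $\mathbf z_T=\mathbf z$. By variation of constants,
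$$
\mathbf z_s(t)=\mathbf x_\Sigma(t)+\int_0^{\min\{s,t\}}\Phi(t,\tau)\mathbf r(\tau)\,\mathrm d\tau. \tag{3.5}
$$
Put $\gamma(s):=\Lambda(\mathbf z_s,\mathbf K(\cdot,\mathbf z_s))\in\mathcal H$. For $\xi\in H^N$, put $L_s\xi:=\Lambda(\mathbf w,-\mathbf B^*\mathbf\Pi\mathbf w)$, where $\mathbf w(t)=0$ for $t<s$ and $\mathbf w(t)=\Phi(t,s)\xi$ for $t\ge s$.

The operators $L_s\colon H^N\to\mathcal H$ are uniformly bounded and, by dominated convergence, strongly continuous in $s$. By Fubini's theorem, (3.5) gives $\gamma(s)=\gamma(0)+\int_0^sL_\tau\mathbf r(\tau)\,\mathrm d\tau$. Hence
$$
\tfrac12|\gamma(T)|^2-\tfrac12|\gamma(0)|^2=\int_0^T\bigl(\gamma(s),L_s\mathbf r(s)\bigr)\,\mathrm ds. \tag{3.6}
$$
Fix $s<T$ and let $\lambda\in\mathbb R$. Adding $\lambda L_s\xi$ to $\gamma(s)$ changes nothing before time $s$, and it restarts the optimal closed loop (2.2) from $\mathbf z(s)+\lambda\xi$. By Theorem 2.1,
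$$
\tfrac12|\gamma(s)+\lambda L_s\xi|^2=\mathcal V(s,\mathbf z(s)+\lambda\xi)+\text{a term independent of }\lambda .
$$
Comparing the coefficients of $\lambda$ by means of (2.3), we obtain $(\gamma(s),L_s\xi)=\langle\mathbf\Pi(s)\mathbf z(s)+\mathbf h(s),\xi\rangle$. Take $\xi=\mathbf r(s)$ and insert this in (3.6). ∎

**Theorem 3.4.** *Let Assumption 3.1 hold, $g\in W_T(\mathcal D_{\mathcal A},H)$, and $x_\circ\in V$. Then*
$$
\mathcal J(X,u_{\Sigma,\sigma})-\mathcal J(\mathbf x_\Sigma,u_\Sigma)=-\int_0^T\langle\mathbf\Pi X+\mathbf h,\ \delta\mathbf A\,(X+\mathcal Eg)\rangle\,\mathrm dt. \tag{3.7}
$$
*Consequently,*
$$
\bigl|\mathcal J(X,u_{\Sigma,\sigma})-\mathcal J(\mathbf x_\Sigma,u_\Sigma)\bigr|\le\mathfrak C_{\rm subopt}\,\varepsilon_{\mathcal D},
$$
*with the constant of* [8, Thm. 3.4],
$$
\mathfrak C_{\rm subopt}:=\Bigl(\|\mathbf\Pi\|_{L^\infty(0,T;\mathcal L(H^N))}\|X\|_{H_T^N}+\|\mathbf h\|_{H_T^N}\Bigr)\Bigl(\|X\|_{(\mathcal D_{\mathcal A}^N)_T}+\|\mathcal Eg\|_{(\mathcal D_{\mathcal A}^N)_T}\Bigr).
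$$

*Proof.* By (F2), $X\in W_T(\mathcal D_{\mathcal A}^N,H^N)$. Apply $\mathcal E$ to (2.4) and write $\mathbf A_\sigma=\mathbf A_\Sigma-\delta\mathbf A$. This shows that $X$ solves (3.4) with
$$
\mathbf r=-\delta\mathbf A\,(X+\mathcal Eg)\in H_T^N. \tag{3.8}
$$
Lemma 3.3 gives (3.7), and the Cauchy–Schwarz inequality gives the estimate. ∎

**Corollary 3.5.** *Under the assumptions of Theorem 3.4,*
$$
0\le\mathcal J(\mathcal Ex_{\Sigma,\sigma},u_{\Sigma,\sigma})-\mathcal J(\mathcal Ex_\sigma,u_\sigma)\le\mathfrak C_{\rm opt}\,\varepsilon_V+\mathfrak C_{\rm subopt}\,\varepsilon_{\mathcal D}.
$$

*Proof.* The pair $(x_{\Sigma,\sigma},u_{\Sigma,\sigma})$ is admissible for (2.5), which gives the left inequality. For the right one, add the bounds of Lemma 3.2 and Theorem 3.4. ∎

### 3.3. Remarks

**Remark 3.6 (constants).** In [8, Cor. 3.5], the coefficient of $\varepsilon_V$ is $\mathfrak C_2\sqrt{3\mathfrak C_1}$. Here $\sqrt2\,\mathfrak C_2$ is the sum of the norms of the three components of $\Lambda(\mathbf x_\Sigma+\mathcal Ex_\sigma,u_\Sigma+u_\sigma)$, and
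$$
\mathfrak C_1:=\tfrac12C_W\bigl(1+\mathfrak C_{\mathbf p}+C_WC_H^2\|B\|^2+2\mathfrak C_{\mathbf p}^2C_W\bigr)\bigl(\|y_\sigma\|_{V_T}^2+\|p_\sigma\|_{V_T}^2\bigr), \tag{3.9}
$$
where $p_\sigma$ is the adjoint state in (4.1) below. We have
$$
\mathcal J(\mathbf x_\Sigma+\mathcal Ex_\sigma,u_\Sigma+u_\sigma)^{1/2}\le\mathfrak C_2,\qquad C_W\mathfrak C_{\mathbf p}\|y_\sigma\|_{V_T}\le\sqrt{\mathfrak C_1}.
$$
Hence $\mathfrak C_{\rm opt}\le\mathfrak C_2\sqrt{\mathfrak C_1}$, and Corollary 3.5 contains [8, Cor. 3.5].

**Remark 3.7 (sign).** The difference in (3.7) can be negative. Let all spaces be $\mathbb R$, and take
$$
N=1,\quad\mathcal A_{\sigma_1}=0,\quad\mathcal A_\sigma=-1,\quad B=P=1,\quad Q=0,\quad g=0,\quad x_\circ=1 .
$$
Assumption 3.1 holds with $\mathfrak S=\{\sigma_1,\sigma\}$. We find $\mathbf\Pi(t)=(1+T-t)^{-1}$, $\mathbf h=0$, and $\mathbf x_\Sigma(t)=(1+T-t)/(1+T)$. Moreover, $X(t)=\mathrm e^{-t}\mathbf x_\Sigma(t)$ and $u_{\Sigma,\sigma}(t)=\mathrm e^{-t}u_\Sigma(t)$. Therefore
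$$
\mathcal J(\mathcal Ex_\sigma,u_\sigma)\le\mathcal J(X,u_{\Sigma,\sigma})<\mathcal J(\mathbf x_\Sigma,u_\Sigma),
$$
contrary to the lower bounds in [8, Cor. 3.3 and Thm. 3.4]. Minimality of $(\mathbf x_\Sigma,u_\Sigma)$ does not give those bounds, because the other two pairs need not be admissible for (2.1).

## 4. Estimates for states and inputs

### 4.1. The extended optimum and the true closed loop

The formula (3.5) also yields [8, Thm. 4.1 and Cor. 4.2]. Put $\mathfrak C_{\rm uni}:=\sup_t\|\mathbf B\mathbf B^*\mathbf\Pi(t)\|$.

**Theorem 4.1.** *Under the assumptions of Theorem 3.4, for $t\in[0,T]$,*
$$
\|\mathbf x_\Sigma(t)-X(t)\|_{H^N}\le\mathfrak C_3\,\varepsilon_{\mathcal D},\qquad
\|u_\Sigma(t)-u_{\Sigma,\sigma}(t)\|_U\le\mathfrak C_5\,\varepsilon_{\mathcal D},
$$
*where*
$$
\mathfrak C_3:=\sqrt T\,\mathrm e^{(\max\{\rho,0\}+\mathfrak C_{\rm uni})T}\|\mathcal Ey_{\Sigma,\sigma}\|_{(\mathcal D_{\mathcal A}^N)_T},\qquad
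\mathfrak C_5:=\mathfrak C_3\sup_t\|\mathbf B^*\mathbf\Pi(t)\| .
$$

*Proof.* By (3.1) and Gronwall's lemma, $\|\Phi(t,\tau)\|\le\mathrm e^{(\rho+\mathfrak C_{\rm uni})(t-\tau)}$. The first bound follows from (3.5) with $s=T$, from (3.8), and from the Cauchy–Schwarz inequality. The second follows from $u_\Sigma-u_{\Sigma,\sigma}=-\mathbf B^*\mathbf\Pi(\mathbf x_\Sigma-X)$. ∎

### 4.2. The two optimal pairs

Only here do we need adjoint states. The standard optimality conditions [12, Ch. III] read $u_\sigma=-B^*p_\sigma$ and $u_\Sigma=-\mathbf B^*\mathbf p_\Sigma$, where $p_\sigma\in W_T(V,V')$ and $\mathbf p_\Sigma\in\mathbf W$ solve
$$
\begin{aligned}
-\dot p_\sigma&=\mathcal A_\sigma^*p_\sigma+Q^*Qx_\sigma,& p_\sigma(T)&=P^*Px_\sigma(T),\\
-\dot{\mathbf p}_\Sigma&=\mathbf A_\Sigma^*\mathbf p_\Sigma+\tfrac1NQ_{\rm e}^*Q_{\rm e}\mathbf x_\Sigma,\qquad& \mathbf p_\Sigma(T)&=\tfrac1NP_{\rm e}^*P_{\rm e}\mathbf x_\Sigma(T).
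\end{aligned} \tag{4.1}
$$
Put $\delta\mathbf x:=\mathbf x_\Sigma-\mathcal Ex_\sigma$ and $\delta u:=u_\Sigma-u_\sigma$. The next statement is [8, Lem. 3.2]. Our proof needs no estimate of $\mathbf p_\Sigma$.

**Lemma 4.2.** *Under Assumption 3.1, $\mathcal J(\delta\mathbf x,\delta u)\le\mathfrak C_1\varepsilon_V^2$, with $\mathfrak C_1$ as in (3.9).*

*Proof.* Keep $\eta,a,b,c$ from the proof of Lemma 3.2. The function $\mathbf w:=\delta\mathbf x-\eta$ solves $\dot{\mathbf w}=\mathbf A_\Sigma\mathbf w+\mathbf B\,\delta u$ with $\mathbf w(0)=0$, and $d:=\Lambda(\mathbf w,\delta u)$ equals $a-b-c$. Integrating $\frac{\mathrm d}{\mathrm dt}\langle\mathbf w,\frac1N\mathcal Ep_\sigma\rangle$ over $(0,T)$ and using (4.1), we find
$$
(b,d)=\frac1N\int_0^T\langle\delta\mathbf A\,\mathbf w,\mathcal Ep_\sigma\rangle\,\mathrm dt .
$$
By (3.2) and $\|\delta u\|_{U_T}\le|a-b|$, we have $\|\mathbf w\|_{V_T^N}\le\sqrt N\,C_WC_H\|B\|\,|a-b|$. Now (3.3) gives $(a,d)=0$ and
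$$
|a-b|^2=(a-b,c)-(b,d)\le|a-b|\,C_W\varepsilon_V\Bigl(\sqrt2\,\mathfrak C_{\mathbf p}\|y_\sigma\|_{V_T}+C_H\|B\|\,\|p_\sigma\|_{V_T}\Bigr).
$$
By the Cauchy–Schwarz inequality in $\mathbb R^2$, it follows that $\tfrac12|a-b|^2\le\mathfrak C_1\varepsilon_V^2$. ∎

Pointwise bounds now follow from the energy argument of [8, Sect. 4.2], which we include for completeness.

**Theorem 4.3.** *Under Assumption 3.1, for $t\in[0,T]$, we have $\|\delta\mathbf x(t)\|_{H^N}\le\mathfrak C_4\varepsilon_V$ and $\|\delta u(t)\|_U\le\mathfrak C_6\varepsilon_V$, where*
$$
\begin{aligned}
\mathfrak C_4&:=\max\{1,\mathrm e^{(\rho+1/2)T}\}\Bigl(\theta^{-1/2}\|\mathcal Ey_\sigma\|_{V_T^N}+\sqrt{2\mathfrak C_1}\,\|\mathbf B\|\Bigr),\\
\mathfrak C_6&:=\|B\|\max\{1,\mathrm e^{(\rho+\|Q\|^2/2)T}\}\Bigl(2\max\{1,\|P\|^2\}\,\mathfrak C_1+\theta^{-1}\|p_\sigma\|_{V_T}^2\Bigr)^{1/2}.
\end{aligned}
$$

*Proof.* Let $\dot{\mathbf z}=\mathbf A\mathbf z+\varphi+M\omega$, where $\mathbf A\in\{\mathbf A_\Sigma,\mathbf A_\Sigma^*\}$ and $M$ is a bounded operator with values in $H^N$. Test with $\mathbf z$, and use (3.1), Young's inequality, and Gronwall's lemma. This gives
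$$
\|\mathbf z(t)\|^2\le\max\{1,\mathrm e^{(2\rho+\|M\|^2)T}\}\Bigl(\|\mathbf z(0)\|^2+\theta^{-1}\|\varphi\|_{(V_T^N)'}^2+\|\omega\|_{L^2}^2\Bigr). \tag{4.2}
$$
For the state, apply (4.2) to $\delta\mathbf x$, with $\varphi=\delta\mathbf A\,\mathcal Ey_\sigma$, $M$ the identity, and $\omega=\mathbf B\,\delta u$. Then use Lemma 4.2.

For the input, put $\delta\mathbf p:=\mathbf p_\Sigma-\frac1N\mathcal Ep_\sigma$, so that $\|\delta u(t)\|\le\sqrt N\|B\|\,\|\delta\mathbf p(t)\|$. By (4.1), after reversing time, (4.2) applies to $\delta\mathbf p$ with
$$
\mathbf z(0)=\tfrac1NP_{\rm e}^*P_{\rm e}\delta\mathbf x(T),\qquad
\varphi=\tfrac1N\delta\mathbf A^*\mathcal Ep_\sigma,\qquad M=Q_{\rm e}^*,\qquad\omega=\tfrac1NQ_{\rm e}\delta\mathbf x .
$$
The last bracket in (4.2) is then at most
$$
\tfrac1N\Bigl(2\max\{1,\|P\|^2\}\,\mathcal J(\delta\mathbf x,\delta u)+\theta^{-1}\|p_\sigma\|_{V_T}^2\,\varepsilon_V^2\Bigr),
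$$
and Lemma 4.2 completes the proof. ∎

### 4.3. The true closed loop and the true optimum

Theorems 4.1 and 4.3 and the triangle inequality give the following.

**Corollary 4.4.** *Under the assumptions of Theorem 3.4, for $t\in[0,T]$,*
$$
\|\mathcal Ex_\sigma(t)-\mathcal Ex_{\Sigma,\sigma}(t)\|_{H^N}\le\mathfrak C_3\varepsilon_{\mathcal D}+\mathfrak C_4\varepsilon_V,\qquad
\|u_\sigma(t)-u_{\Sigma,\sigma}(t)\|_U\le\mathfrak C_5\varepsilon_{\mathcal D}+\mathfrak C_6\varepsilon_V .
$$

**Remark 4.5.** These are the constants of [8, Cor. 4.5], except for the factor $\max\{1,\|P\|^2\}$ in $\mathfrak C_6$. That factor cannot be omitted from Theorem 4.3. Let all spaces be $\mathbb R$, and take
$$
N=T=1,\quad\mathcal A_{\sigma_1}=1,\quad\mathcal A_\sigma=0,\quad Q=0,\quad g\equiv1,\quad x_\circ=0,\quad B=1/P .
$$
Then $x_\sigma=u_\sigma=p_\sigma=0$. By (4.1), $u_\Sigma(t)=-P\mathrm e^{1-t}\mathbf x_\Sigma(1)$, and the state equation gives $\mathbf x_\Sigma(1)=2(\mathrm e-1)/(\mathrm e^2+1)$. Thus $|\delta u(1)|\to\infty$ as $P\to\infty$. Without the factor, $\mathfrak C_6$ would remain bounded, because $\mathfrak C_1=O(P^2)$.

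## References

1. V. M. Alekseev, *An estimate for the perturbations of the solutions of ordinary differential equations* (Russian), Vestnik Moskov. Univ. Ser. I Mat. Meh., no. 2 (1961), 28–36.
2. A. Bensoussan, G. Da Prato, M. C. Delfour, and S. K. Mitter, *Representation and Control of Infinite Dimensional Systems*, 2nd ed., Birkhäuser, 2007.
3. R. Chertovskih, N. Pogodaev, M. Staritsyn, and A. P. Aguiar, *Exact cost-increment formula for optimal control of semilinear evolution equations*, arXiv:2603.16383, 2026.
4. R. F. Curtain and H. Zwart, *An Introduction to Infinite-Dimensional Linear Systems Theory*, Springer, 1995.
5. W. Gröbner, *Die Lie-Reihen und ihre Anwendungen*, VEB Deutscher Verlag der Wissenschaften, 1960.
6. P. A. Guth, P. Kritzer, and K. Kunisch, *Quasi-Monte Carlo integration for feedback control under uncertainty*, arXiv:2409.15537, 2024.
7. P. A. Guth, K. Kunisch, and S. S. Rodrigues, *Ensemble feedback stabilization of linear systems*, arXiv:2306.01079, 2023.
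8. P. A. Guth, K. Kunisch, and S. S. Rodrigues, *Tracking optimal feedback control under uncertain parameters*, arXiv:2402.00526, 2024.
9. A. Jentzen, F. Lindner, and P. Pušnik, *On the Alekseev–Gröbner formula in Banach spaces*, arXiv:1810.10030, 2018.
10. M. Kearns and S. Singh, *Near-optimal reinforcement learning in polynomial time*, Machine Learning 49 (2002), 209–232.
11. Y. Lin, Z. Duan, T. Li, N. Bai, and Z. Sun, *Characterizing robustness in nonlinear optimal control: from stability to optimality*, arXiv:2607.07570, 2026.
12. J.-L. Lions, *Optimal Control of Systems Governed by Partial Differential Equations*, Springer, 1971.
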